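# Full Privacy Amplification by Sample-and-Explore for Sums under User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-and-explore, due to Fang and Yi, estimates a sum under user-level differential privacy from a sample of users. It needs a public bound $\tau$ on the number of neighbors of a user, and its noise is $O(\tau\sqrt{\log(1/\delta)})$ times that of the unsampled truncation mechanism. We remove this factor, together with the bound and $\delta$, by exploring somewhat beyond the sample.

For sampling rate $q$ and truncation threshold $C$, our mechanism is $\varepsilon$-DP on all instances and is unbiased for the truncated sum. Its Laplace noise has scale at most $C/\varepsilon+C/(2q)$, against $C/\varepsilon$ without sampling. With $\ell$ contributors per record, it lists the records of at most $\ell$ users per sample. There is also an additive cost, which is zero if no contribution exceeds $C$. For weights of at least 1, a variant with a constant-factor larger error bound keeps this additive cost independent of the size of the instance, provided that $q\ge\varepsilon$ or some bound $\tau$ is known. We also show that, for $\tau\le\sqrt\varepsilon/(2q)$, the factor $\tau$ is unavoidable without the extra exploration.

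## 1 INTRODUCTION

We begin with the privacy notion.

**Definition 1.1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(I)\in O]\le e^\varepsilon\Pr[\mathcal M(I')\in O]+\delta$ for all neighboring instances $I\sim I'$ and all measurable sets $O$. When $\delta=0$, it is $\varepsilon$-DP.

### 1.1 User-level Differential Privacy

We use the model of Fang and Yi [11]. An instance $I$ has a set $U$ of $n$ users and a finite set $R$ of records. Each record $t$ belongs to an ordered tuple of $\ell$ users. These form its set of *contributors* $\mathrm{con}(t)$, and the first of them *leads* $t$. Let $R(u)$ be the set of records to which $u$ contributes, and $L(u)\subseteq R(u)$ the set of those that $u$ leads.

Two instances are neighbors if one arises from the other by deleting some records of a single user $u^*$, the *witness*. The witness may be deleted too if none of its records remains.

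Let $\tau(I)$ be the largest number of users that share a record with any one user, counting that user. A *neighbor bound* is a public $\tau\geq 1$ such that only instances with $\tau(I)\le\tau$ are admitted. The value $\tau=\infty$ admits every instance.

### 1.2 Sum Estimation under User-DP

Each record has a weight $w(t)\ge1$, and we want to release $f(I)=w(R)=\sum_t w(t)$. This covers subgraph counting under node-DP and select-join-aggregate queries with nonnegative integer values. The lower bound on the weights is used only to bound cost.

The *contribution* of $u$ is $w(R(u))$. Given a public threshold $C\geq 1$, a user is *heavy* if its contribution exceeds $C$. The truncation mechanism [8, 15] solves the linear program

$$\check f(I,C)=\max\Big\{\sum_t x_t:\ 0\le x_t\le w(t)\ \ \forall t,\quad \sum_{t\in R(u)}x_t\le C\ \ \forall u\Big\}\tag{1}$$

and adds $\mathrm{Lap}(C/\varepsilon)$. Write $\mathrm{bias}(I,C)=f(I)-\check f(I,C)$, which is zero if nobody is heavy. This mechanism reads the whole instance.

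### 1.3 Sampling and Privacy Amplification

Suppose that we sample $k=qn$ users in expectation, where $q\in(0,1]$ is public. Scaling the answer back multiplies the noise by $1/q$. Under record-level DP, privacy amplification cancels this factor [2].

Under user-DP, one witness can appear in the records of many sampled users. The sample-and-explore method of [11] draws $k$ users, retrieves $L(u)$ for each, and privatizes the $k$ results separately. Its amplification theorem [11, Theorems 5.3 and 5.4] gives $(\varepsilon,\delta)$-DP under a neighbor bound, with noise

$$O\big(\tau\sqrt{\log(1/\delta)}\cdot C/\varepsilon\big).$$

Fang and Yi suggest that this loss is inherent.

We assume that $n$ is available to the sampler, that uniform users can be drawn, and that *exploring* a user $u$ returns $R(u)$ with weights and tuples. The cost of a mechanism is the number of users it explores. Only the answer is released, and the cost is not.

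### 1.4 Our Results

Our main result (Theorem 5.5) removes both factors and the neighbor bound. The mechanism is $\varepsilon$-DP on all instances, and its output $\tilde f$ satisfies

$$\mathbb E|\tilde f-f(I)|\le \mathrm{bias}(I,C)+\sqrt{Cf(I)/q}+\frac{C}{2q}+\frac C\varepsilon .\tag{2}$$

The first and last terms are exactly those of the unsampled mechanism. The two middle terms do not involve $\varepsilon$, and the square root is the larger of them once $f(I)\ge C/q$.

Let $h(I,C)$ be the least number of users whose deletion brings every contribution down to at most $C/2$. The expected cost is at most

$$\ell k+O\big(\min\{\tau(I)^2h,\ \ell^3(C+\ell)h^2\}\big),\qquad h=h(I,C).$$

The second bound in the minimum holds however large the degrees are.

The proof has two parts. First, a uniform user can be turned into a bit whose mean is *exactly* $\check f(I,C)/(nC)$. This requires reading coordinates of one fixed optimal solution of (1) while seeing only a small part of the program. Second, the number of ones among a Poisson number of such bits depends on the instance only through $\check f(I,C)$. It therefore does not matter how many samples the witness touches.

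Two further results complete the picture. Put $\kappa=\min\{\tau,1/q\}$.

* **Worst-case cost (Theorem 6.2).** At a constant factor in (2), $h$ can be replaced on every admitted instance by $\ell\kappa(\ell+\ln\kappa)/\varepsilon$. For fixed $\ell$, the additive cost is then $\tilde O(\tau^3/\varepsilon)$ under a neighbor bound. With no bound and $q\ge\varepsilon$, it is $\tilde O(C/\varepsilon^4)$. Here $\tilde O$ hides powers of $1+\ln\kappa$.
* **No extra exploration (Theorems 4.2 and 4.3).** If only the lists $L(u)$ of sampled users are read, then $\delta$ and the factor $\sqrt{\log(1/\delta)}$ can still be removed. The factor $\tau$ cannot be removed when $\tau\le\sqrt\varepsilon/(2q)$.

| Mechanism | Needed for privacy | Noise after scaling back |
|---|---|---|
| Truncation, no sampling [8, 15] | nothing | $C/\varepsilon$ |
| Sample-and-explore [11] | finite $\tau$, $\delta>0$ | $O(\tau\sqrt{\log(1/\delta)}\,C/\varepsilon)$ |
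| Theorem 4.2 | $\tau$, possibly $\infty$ | $\kappa C/\varepsilon+C/(2q)$ |
| **Theorem 5.5** | **nothing** | $C/\varepsilon+C/(2q)$ |

Our results concern scalar sums with a given threshold, whereas the general theorem of [11] accepts other base mechanisms. The gain over Theorem 4.2 is a factor of order at most $\min\{\kappa,1+1/\varepsilon\}$, so it matters when the budget per query is small. Section 5.4 compares the bias and the sampling error with those of [11]. We report no experiments.

## 2 RELATED WORK

The closest work after [11] is DP-S4S, by Qiu, Xiao and Yang [16]. It samples records and solves (1) on the sample. Its amplification bound [16, Lemma 3.1] depends on a public bound $\Delta$ on the number of records per user, and the amplification disappears as $\Delta\to\infty$. Corollary 5.6 amplifies record sampling with no such bound, using exploration. Mechanism-specific amplification for groups [14, 18] likewise needs a bound on the group size. Fichtenberger et al. [12] prove amplification theorems for the samplers used in graph property testing.

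Aden-Ali et al. [1] obtain node privacy on arbitrary graphs through a stable projection and a fast Lipschitz extension. They answer sums by sampling after a preprocessing pass over the whole graph, under approximate DP. Their results are for $\ell=2$ and also cover vector sums. Private sublinear algorithms are studied in [4]. The general transformations of [5, 19] add noise that covers the error of an approximation algorithm. We avoid such an error term by sampling the bits from an exact distribution.

We borrow several ideas. Rounding values to bits, so that only a count is exposed, is used for summation in the shuffle model [6]. Answering queries consistently with one global solution is the goal of local computation algorithms [17]. Lemma 5.2 adapts Clarkson's argument [7] that progress in constraint generation can be charged to the constraints defining the optimum. Section 6 uses the fractional deletion program of Blocki et al. [3] in a test resembling propose-test-release [9, 13]. In our use, the test controls cost, and both of its branches are private.

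## 3 PRELIMINARIES

### 3.1 Differential Privacy

We use the following standard facts [10]. Adding $\mathrm{Lap}(\Delta/\varepsilon)$ to a function of sensitivity $\Delta$ gives $\varepsilon$-DP. Privacy parameters add under adaptive composition. An $(\varepsilon,\delta)$-DP mechanism satisfies Definition 1.1 with parameters $(s\varepsilon,se^{s\varepsilon}\delta)$ for instances joined by $s$ neighbor steps. We also use

$$\frac1{\ln(1+y)}\le\frac1y+\frac12\qquad(y>0).\tag{3}$$

### 3.2 Truncation

**Lemma 3.1 ([8, 15]).** *If $I'$ is obtained from $I$ by deleting records of one user, then $0\le\check f(I,C)-\check f(I',C)\le C$.*

*Proof.* A feasible solution for $I'$ extends by zeros to one for $I$. A feasible solution for $I$ restricts to one for $I'$ and loses at most $C$. ∎

## 4 PRIVACY AMPLIFICATION BY POOLED SAMPLING

We first determine what is possible without exploring beyond the sample. The mechanism of this section will also serve as a fallback in Section 6. Let $U_s$ contain each user independently with probability $q$.

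### 4.1 Privacy Amplification

A *view* of $u$ is a finite set of records to which $u$ contributes. Let $\Phi$ be a real function of a family of views, one per user, of which finitely many are nonempty. Write $\Phi(I,U_s)$ for its value when each $u\in U_s$ has view $R(u)$ and all other views are empty. The next lemma is the usual amplification bound [2] combined with a hybrid argument.

**Lemma 4.1.** *Suppose that*

1. *replacing one view changes $\Phi$ by at most $\Delta$, and*
2. *$|\Phi(I,U_s)-\Phi(I',U_s)|\le\Delta$ for every fixed $U_s$ and all $I\sim I'$.*

*Then $\Phi(I,U_s)+\mathrm{Lap}(\Delta\sigma)$ is $\varepsilon$-DP under the neighbor bound $\tau$, for $\sigma=q\kappa/\varepsilon+1/2$.*

*Proof.* A user absent from an instance can be treated as having an empty view. If $\kappa=1/q$, then $\sigma\ge1/\varepsilon$ and condition 2 suffices.

Otherwise $\kappa=\tau$. By (3), $\varepsilon_0:=1/\sigma\le\ln(1+\varepsilon/(q\tau))$. The views in $I$ and $I'$ differ for at most $\tau$ users, and we change them one at a time.

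Consider the step for user $u$, and fix the sampling decisions of all other users. The two output densities are $p=(1-q)p_0+qp_1$ and $p'=(1-q)p_0+qp_1'$, where $p_0$ corresponds to $u$ not being sampled. Let $p_*=\min\{p_0,p_1'\}$, so that $p_*\le p'$. Condition 1 gives $p_1\le e^{\varepsilon_0}p_*$. Hence

$$p\le(1-q)p_0+qp_*+q(e^{\varepsilon_0}-1)p_*\le\big(1+q(e^{\varepsilon_0}-1)\big)p'\le e^{\varepsilon/\tau}p'.$$

Average over the other decisions and multiply over the steps. ∎

Now let $\Phi$ be the value of (1) on the records that are led by a user $u$ and lie in the view of $u$. By Lemma 3.1, giving $u$ any view in place of the empty one raises $\Phi$ by an amount in $[0,C]$. So condition 1 holds with $\Delta=C$. Condition 2 is Lemma 3.1 itself. The *pooled mechanism* returns $(\Phi(I,U_s)+\mathrm{Lap}(C\sigma))/q$.

### 4.2 Error Analysis

Let $x^*$ be optimal for (1) on $I$. Put $\alpha_u=\sum_{t\in L(u)}x^*_t$ and $\beta_u=\min\{w(L(u)),C\}$. Restricting $x^*$ to the sampled records gives a feasible solution, so

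$$\sum_{u\in U_s}\alpha_u\le\Phi(I,U_s)\le\sum_{u\in U_s}\beta_u.$$

All summands lie in $[0,C]$. After division by $q$, each of the two sums has mean in $[\check f(I,C),f(I)]$ and variance at most $Cf(I)/q$. This proves the following.

**Theorem 4.2.** *The pooled mechanism is $\varepsilon$-DP under the neighbor bound $\tau\le\infty$. It reads only $L(u)$ for $u\in U_s$, and its expected error is at most*

$$\mathrm{bias}(I,C)+2\sqrt{Cf(I)/q}+\frac{C}{2q}+\frac{\kappa C}{\varepsilon}.$$

*Remark.* The bound in [11] counts only pairs of users in which one leads the shared record. If this count is at most $\tau_0$ in both directions, then $\tau(I)\le\tau_0^2$. Theorem 4.2 also holds with $\tau_0$ in place of $\tau$, since at most $\tau_0$ of the lists $L(u)$ differ between neighbors.

### 4.3 A Lower Bound

Call a mechanism *one-hop* if it sees only $U$, a sample of users, and $L(u)$ for each sampled $u$. The sample must be independent of the records and must contain any given pair of users with probability at most $q^2$. This includes the sample above and the $k$ independent draws of [11].

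Let $\ell=2$, $\varepsilon\le1$ and $\delta\le\varepsilon/10$, and let $\tau$ be an integer with $2\le\tau\le\sqrt\varepsilon/(2q)$. Set $s=\lfloor1/\varepsilon\rfloor$, $r=\tau-1$ and $m=sr$, so that $\tau/(4\varepsilon)\le m\le\tau/\varepsilon$. The users are $a_1,\dots,a_m,b_1,\dots,b_m$, and all weights equal $C$. For a uniformly random permutation $\pi$ of $[m]$, define three instances:

* $I_0$ has no records;
* $I_1$ has the records $(a_i,b_{\pi(i)})$ for $i\in[m]$;
* $I_2$ has the records $(a_i,b_{\pi(\lceil i/r\rceil)})$ for $i\in[m]$.

All three obey the neighbor bound, and only $I_2$ can have heavy users.

Suppose that a one-hop $(\varepsilon,\delta)$-DP mechanism has expected error below $mC/100$ on $I_0$ and on every $I_1$. Let $O$ be the event that the output is at least $mC/2$. By Markov's inequality, $O$ has probability at most $1/50$ on $I_0$ and at least $49/50$ on $I_1$. Since $I_2$ is $s$ steps from $I_0$, the probability of $O$ on $I_2$ is at most $e/50+e/10<1/3$.

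Except with probability $s\binom r2q^2\le1/8$, no two sampled users $a_i$ have the same value of $\lceil i/r\rceil$. Given such a sample, the sampled $a_i$ have uniformly random distinct partners in both $I_1$ and $I_2$. The mechanism's input therefore has the same distribution in the two cases. This gives $49/50\le1/3+1/8$, a contradiction.

**Theorem 4.3.** *Let $\ell=2$, $\varepsilon\le1$ and $\delta\le\varepsilon/10$, and let $\tau$ be an integer with $2\le\tau\le\sqrt\varepsilon/(2q)$. Every one-hop mechanism that is $(\varepsilon,\delta)$-DP under the neighbor bound $\tau$ has expected error at least $\tau C/(400\varepsilon)$ on some instance with no heavy user and $f(I)\le\tau C/\varepsilon$.*

For $q=\varepsilon$, the bound (2) on these instances is $O(\sqrt\tau\,C/\varepsilon)$. So (2) cannot be reached without reading more than the lists $L(u)$ of the sample.

## 5 PRIVACY AMPLIFICATION BY ADAPTIVE EXPLORATION

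A natural plan is to sum the coordinates of an optimal solution of (1) over the sample. One difficulty is that this solution is unstable and need not be local.

**Example 5.1.** Count the edges of a path on an even number of nodes, with $C=1$. The unique optimum is the perfect matching. Deleting the two end nodes flips every remaining coordinate, although the optimal value drops only by 1. □

We deal with locality by exploring until the needed coordinates are certified. We deal with instability by releasing a statistic whose distribution depends only on the optimal value.

### 5.1 Reading the Optimum Locally

Fix $I$ and $C$, and order the records by identifier. Compare vectors in $\mathbb R^R$ first by their sum and then lexicographically. This is a total order $\succ$, invariant under translation and positive scaling.

The *load* of $u$ under $x$ is $\sum_{t\in R(u)}x_t$. For $X\subseteq U$, let $P_X$ be the polytope of vectors $0\le x\le w$ that give load at most $C$ to every user in $X$. Let $x^X$ be its $\succ$-maximum, which is a vertex. It can be computed by linear programming once $X$ has been explored, since records with no contributor in $X$ receive their full weight. The vector $x^*=x^U$ is optimal for (1). Define

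* $T(X)$, the set of heavy users in $X$ whose load under $x^X$ is exactly $C$;
* $Q(X)=\bigcup_{u\in T(X)}R(u)$;
* $A(X,u)=\bigcup\{\mathrm{con}(t):t\in R(u),\ x^X_t>0\}$ for $u\in T(X)$;
* $A(X)=\bigcup_{u\in T(X)}A(X,u)$.

Call $X$ *closed* if $A(X)\subseteq X$.

**Lemma 5.1.**

(a) *If $T(X)\subseteq Y\subseteq X$, then $x^Y=x^X$. Moreover, $x^X_t=w(t)$ for $t\notin Q(X)$.*

(b) *If $X\subseteq Y$ and $Y\cap A(X)\subseteq X$, then $x^Y=x^X$ on $Q(X)$.*

(c) *If $X$ is closed, then $x^*\le x^X$, with equality at every $t$ such that $\mathrm{con}(t)\subseteq X$.*

*Proof.* (a) We have $P_X\subseteq P_Y$, so $x^Y\ne x^X$ would imply $x^Y\succ x^X$. The constraint of each user in $X\setminus Y$ is either slack at $x^X$ or implied by $x\le w$. A small step from $x^X$ toward $x^Y$ would thus stay in $P_X$ and improve on $x^X$, which is impossible. For the second claim, take $Y=T(X)$. Records outside $Q(X)$ then occur in no user constraint.

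(b) Let $z$ equal $x^X$ on $Q(X)$ and $x^Y$ elsewhere. Let $z'$ equal $x^Y$ on $Q(X)$ and $x^X$ elsewhere.

By (a), $z\le x^X$, so $z$ satisfies the constraints of $X$. A user $v\in Y\setminus X$ is not in $A(X)$, so $z$ vanishes on $R(v)\cap Q(X)$. Hence $z\le x^Y$ on $R(v)$, and $z\in P_Y$.

All records of users in $T(X)$ lie in $Q(X)$, and $T(X)\subseteq Y$. Hence $z'\in P_{T(X)}$, and (a) gives $z'\preceq x^X$. Since $z-x^Y=x^X-z'$, we obtain $z\succeq x^Y$. Therefore $z=x^Y$.

(c) Part (b) with $Y=U$ gives $x^*=x^X$ on $Q(X)$. Elsewhere $x^*\le w=x^X$. Now let $t\notin Q(X)$ and $\mathrm{con}(t)\subseteq X$. Each contributor of $t$ either is not heavy or has load below $C$ under $x^X$, and hence under $x^*$. So $t\notin Q(U)$, and $x^*_t=w(t)$ by (a). ∎

The following procedure keeps the explored set $X$ closed. The set is initially empty and is retained between calls.

> **Algorithm 1:** $\mathrm{Close}(Z)$
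>
> 1. Explore the users in $Z\setminus X$ and add them to $X$.
> 2. While $X$ is not closed, pick $u\in T(X)$ uniformly at random, explore the users in $A(X,u)\setminus X$, and add them to $X$.

Each iteration enlarges $X$ with probability at least $1/|X|$, so the loop ends almost surely.

### 5.2 The Cost of Exploration

**Lemma 5.2.** *Let $h=h(I,C)$. Over any adaptively chosen sequence of calls, the expected total number of users explored in line 2 is*

$$O\big(\min\{\tau(I)^2h,\ \ell^3(C+\ell)h^2\}\big).$$

*It is zero if no user is heavy.*

*Proof.* Fix a set $S$ of $h$ users such that, for every user, its records with no contributor in $S$ weigh at most $C/2$ in total.

Line 2 explores only users that share a record with a heavy user. Every heavy user shares a record with a member of $S$, so there are at most $\tau(I)h$ heavy users. This proves the first bound and the last sentence. The second bound rests on two counts, valid for every $X$.

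*Tight users.* Call $u\in T(X)$ *exposed* if $A(X,u)$ contains a member of $S\setminus X$. Any $u\in T(X)$ receives load at least $C/2$ from records that meet $S$. If $u$ is not exposed, all these records with positive value meet $S\cap X$. The records meeting $S\cap X$ have total value at most $Ch$ under $x^X$, and each loads at most $\ell$ users. Hence

$$\text{at most } 2\ell h \text{ users of } T(X) \text{ are not exposed.}\tag{4}$$

In particular, $|T(U)|\le2\ell h$.

*Support.* By Lemma 5.1(a), $x^X$ is a vertex of $P_{T(X)}$. So at most $|T(X)|$ records satisfy $0<x^X_t<w(t)$, and each belongs to at most $\ell$ users. Since weights are at least 1, a user in $T(X)$ has at most $C$ records at full weight. With $D=\ell(C+\ell)$, it follows that

$$\sum_{u\in T(X)}|A(X,u)|\le D\,|T(X)|.\tag{5}$$

Put $G=S\cup T(U)$, so that $|G|\le(2\ell+1)h$. We split the iterations of line 2 according to the set $X$ at their start.

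*Case 1: $A(X)\cap G\subseteq X$.* Let $Y=X\cup T(U)$. Lemma 5.1(a), applied to $U$, gives $x^Y=x^*$. Lemma 5.1(b) then gives $x^*=x^X$ on $Q(X)$. Thus $T(X)\subseteq T(U)$ and $A(X)\subseteq A(U)$. All iterations of this kind together explore at most $|A(U)|\le2\ell hD$ users, by (5).

*Case 2: $A(X)$ contains a member of $G\setminus X$.* Suppose that $j$ users are exposed. By (4), there are at most $j+2\ell h$ choices of $u$. At least $\max\{j,1\}$ of them add a new member of $G$ to $X$. This therefore happens with conditional probability at least $1/(2\ell h+1)$, and it can happen at most $|G|$ times. The expected number of iterations of this kind is at most $|G|(2\ell h+1)$. By (5), each explores at most $D$ users in conditional expectation.

The expected total is at most $2\ell hD+(2\ell+1)h(2\ell h+1)D=O(\ell^2h^2D)$. ∎

### 5.3 Privacy Amplification

We can now describe the sampler. Its output is a single count.

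> **Algorithm 2:** Sum estimation by adaptive exploration, with parameters $C,q,\varepsilon$
>
> 1. Set $N\leftarrow0$ and draw $K\sim\mathrm{Poi}(qn)$.
> 2. Repeat $K$ times:
>    - (a) Draw $u\in U$ uniformly, call $\mathrm{Close}(\{u\})$, and set $z\leftarrow x^X$.
>    - (b) Select at most one record of $L(u)$, choosing $t$ with probability $z_t/C$.
>    - (c) If $t$ was selected, call $\mathrm{Close}(\mathrm{con}(t))$. Then, using the updated $X$, increment $N$ with probability $x^X_t/z_t$.
> 3. Return $\tilde f=\frac Cq\big(N+\mathrm{Lap}(1/\varepsilon_0)\big)$, where $\varepsilon_0=\ln(1+\varepsilon/q)$.

**Lemma 5.3.** *The count $N$ has distribution $\mathrm{Poi}(q\check f(I,C)/C)$.*

*Proof.* Step (b) is well defined because $u\in X$ has load at most $C$ under $z$. By Lemma 5.1(c), $x^*\le z$, and the value $x^X_t$ in step (c) equals $x^*_t$.

Given $u$ and everything that happened before step (b), the round therefore increments $N$ with probability

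$$\sum_{t\in L(u):\,z_t>0}\frac{z_t}{C}\cdot\frac{x^*_t}{z_t}=\frac1C\sum_{t\in L(u)}x^*_t.$$

The sets $L(u)$ partition $R$. So, given $K$ and all earlier rounds, the probability of an increment is $\check f(I,C)/(nC)$. The increments are thus independent and identically distributed, and Poisson thinning gives the claim. ∎

Neither $n$ nor the exploration appears in this distribution. In particular, no privacy budget is spent on $n$.

Consider now any Poisson count whose mean has sensitivity at most $s$. Let $\mathcal M$ be a mechanism on nonnegative integers that is $\varepsilon_0$-DP with respect to changes by 1. On two neighboring instances, the counts are distributed as $N'$ and $N'+Z$, where $Z$ is an independent Poisson variable with mean at most $s$. For every set $O$, group privacy gives

$$\mathbb E[e^{-\varepsilon_0Z}]\cdot\Pr[\mathcal M(N')\in O]\ \le\ \Pr[\mathcal M(N'+Z)\in O]\ \le\ \mathbb E[e^{\varepsilon_0Z}]\cdot\Pr[\mathcal M(N')\in O].$$

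The right-hand factor is at most $\exp(s(e^{\varepsilon_0}-1))$. The left-hand factor is at least $\exp(-s(1-e^{-\varepsilon_0}))\ge\exp(-s(e^{\varepsilon_0}-1))$. Hence applying $\mathcal M$ to the count is

$$s(e^{\varepsilon_0}-1)\text{-DP}.\tag{6}$$

By Lemmas 3.1 and 5.3, we may take $s=q$ for Algorithm 2.

**Theorem 5.4.** *Let $N$ be the count of Algorithm 2, and let $\mathcal M$ be any $\varepsilon_0$-DP mechanism on counts. Then $\mathcal M(N)$ is $q(e^{\varepsilon_0}-1)$-DP at the user level, on all instances and for every $\ell$.*

For comparison, the record-level bound for rate-$q$ sampling is $\ln(1+q(e^{\varepsilon_0}-1))$ [2]. The two agree to first order.

### 5.4 Error Analysis

The value of $\varepsilon_0$ in Algorithm 2 satisfies $q(e^{\varepsilon_0}-1)=\varepsilon$. By (3), the Laplace scale after scaling back is $C/(q\varepsilon_0)\le C/\varepsilon+C/(2q)$. By Lemma 5.3, $CN/q$ has mean $\check f(I,C)$ and variance $C\check f(I,C)/q$. Outside line 2 of Algorithm 1, a round explores only $u$ and the other contributors of one record of $u$. Combining these facts with Lemma 5.2 yields our main result.

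**Theorem 5.5.** *For every $\varepsilon>0$ and $q\in(0,1]$, Algorithm 2 is $\varepsilon$-DP on all instances. Its output is unbiased for $\check f(I,C)$, and*

$$\mathbb E|\tilde f-f(I)|\le \mathrm{bias}(I,C)+\sqrt{Cf(I)/q}+\frac{C}{2q}+\frac C\varepsilon .$$

*With $k=qn$ and $h=h(I,C)$, the expected number of users explored is at most*

$$\ell k+O\big(\min\{\tau(I)^2h,\ \ell^3(C+\ell)h^2\}\big).$$

*It is at most $\ell k$ if no user is heavy.*

The local computation takes expected time polynomial in $k$ and the size of the data read. No linear program is needed until a heavy user is met.

**Example 5.2.** Count edges under node-DP with $C=1$ and $q=\varepsilon$, and suppose that the input happens to be a matching. With no neighbor bound, the analysis of [11] does not apply, and the pooled mechanism adds noise of scale more than $1/\varepsilon^2$. Algorithm 2 adds noise of scale at most $1.5/\varepsilon$ and explores at most two nodes per sample. □

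*Remark.* The estimator of [11] truncates only the weight that each user leads. At the same threshold its bias can therefore be smaller than $\mathrm{bias}(I,C)$. Our sampling variance matches its worst-case variance bound $Cf(I)/q$, but can exceed its actual variance when most users lead much less than $C$.

The method also applies to sampling records, a direction raised in [11] and pursued in [16]. Suppose that all weights are at most a public $B$, that $|R|$ is available to the sampler, and that uniform records can be drawn. Draw $\mathrm{Poi}(q|R|)$ records. For each drawn $t$, call $\mathrm{Close}(\mathrm{con}(t))$ and increment $N$ with probability $x^*_t/B$. Then $N\sim\mathrm{Poi}(q\check f(I,C)/B)$, whose mean has sensitivity at most $qC/B$. Return $\frac Bq(N+\mathrm{Lap}(1/\varepsilon_0))$ with $\varepsilon_0=\ln(1+\varepsilon B/(qC))$. Applying (6), (3) and Lemma 5.2 gives the following.

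**Corollary 5.6.** *This mechanism is $\varepsilon$-DP on all instances with weights at most $B$. It is unbiased for $\check f(I,C)$, with sampling variance $B\check f(I,C)/q$ and Laplace scale at most $C/\varepsilon+B/(2q)$. In expectation it explores at most $\ell q|R|$ users plus the additive term of Theorem 5.5.*

## 6 BOUNDING THE COST ON EVERY INSTANCE

Algorithm 2 is expensive only when $h$ is large. In that case the truncation bias at a somewhat smaller threshold is large too, and it absorbs the noise of the pooled mechanism. We choose between the two mechanisms by a private test.

### 6.1 A Sampled Test

For a vector $y\ge0$ indexed by users, put $y(t)=\sum_{v\in\mathrm{con}(t)}y_v$. For a family of views $(W_u)$, define

$$g=\min\Big\{\sum_vy_v:\ y\ge0,\quad\sum_{t\in W_u}w(t)\max\{1-y(t),0\}\le2C\ \ \forall u\Big\}.$$

Write $g(U_s)$ for this value when the users in $U_s$ have views $R(u)$ and the other views are empty.

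Deleting records cannot increase $g$. Raising $y_u$ to 1 cancels every record of $u$, in all views, at a price of at most 1. Taking $u$ to be the user whose view changes, or the witness, shows that both conditions of Lemma 4.1 hold with $\Delta=1$.

**Lemma 6.1.** *Let $\bar g=g(U)$, and let $U_s$ be a rate-$q$ sample as in Section 4. Then*

(a) $h(I,8C)\le2\ell\bar g$;

(b) $\mathbb E\,g(U_s)\le q\ell\cdot\mathrm{bias}(I,C)/C$;

(c) $\Pr[g(U_s)\le q\bar g/2]\le e^{-q\bar g/8}$.

*Proof.* (a) Take an optimal $y$ and delete the users with $y_v\ge1/(2\ell)$. There are at most $2\ell\bar g$ of them. Every remaining record has $y(t)\le1/2$, so every remaining contribution is at most $4C$.

(b) The value $g(U_s)$ is at most the number of sampled users with contribution above $2C$. Each user with such a contribution loses more than $C$ in an optimal solution of (1). A record's loss is counted for at most $\ell$ users, so $U$ contains at most $\ell\cdot\mathrm{bias}(I,C)/C$ such users.

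(c) The constraint of $u$ is equivalent to the covering constraints

$$\sum_{t\in W}w(t)\,y(t)\ge w(W)-2C\qquad\text{for all }W\subseteq R(u)\text{ with }w(W)>2C.$$

Fix an optimal dual solution for $g(U)$. Let $\gamma_u\ge0$ be the part of its objective that comes from the constraints of $u$, so that $\sum_u\gamma_u=\bar g$. All coefficients are nonnegative, so setting multipliers to zero preserves dual feasibility. Hence $g(U_s)\ge\sum_{u\in U_s}\gamma_u$, and $\gamma_u\le g(\{u\})\le1$. The Chernoff bound for independent variables in $[0,1]$ gives the claim. ∎

### 6.2 The Combined Mechanism

> **Algorithm 3:** Sum estimation with bounded expected cost, with parameters $C,q,\varepsilon$ and $\tau\le\infty$
>
> 1. If $q\kappa\le\varepsilon$, run the pooled mechanism with threshold $C$ and budget $\varepsilon$, and stop.
> 2. Set $\sigma=2q\kappa/\varepsilon+1/2$ and $\lambda=\ell+\ln\kappa$. Draw $U_s$. The test *passes* if $g(U_s)+\mathrm{Lap}(\sigma)\le2\sigma\lambda$.
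> 3. If it passes, run Algorithm 2 with threshold $8C$ and budget $\varepsilon/2$. Otherwise run the pooled mechanism with threshold $C$ and budget $\varepsilon/2$. Use fresh randomness in both cases.

If the algorithm stops in line 1, then $\kappa C/\varepsilon\le C/q$, and Theorem 4.2 gives all the bounds claimed below. So assume $q\kappa>\varepsilon$, which implies $2\le\sigma\le2.5\,q\kappa/\varepsilon$.

*Privacy.* The test is $(\varepsilon/2)$-DP by Lemma 4.1, and each branch is $(\varepsilon/2)$-DP. Composition gives $\varepsilon$-DP.

*Error.* Since $\mathrm{bias}(I,8C)\le\mathrm{bias}(I,C)$, each branch has expected error at most

$$\mathrm{bias}(I,C)+O\big(\sqrt{Cf(I)/q}+C/q+C/\varepsilon\big),$$

apart from the noise of the pooled branch, whose expected magnitude is $C\sigma/q$. The test fails only if $g(U_s)$ or the Laplace variable exceeds $\sigma\lambda$. By Markov's inequality and Lemma 6.1(b),

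$$\Pr[\text{fail}]\le\frac{q\ell\cdot\mathrm{bias}(I,C)}{C\sigma\lambda}+e^{-\lambda}\le\frac{q\cdot\mathrm{bias}(I,C)}{C\sigma}+\frac1\kappa .$$

The pooled noise therefore adds at most $\mathrm{bias}(I,C)+2.5\,C/\varepsilon$ to the expected error.

*Cost.* The test and the pooled branch each explore $k$ users in expectation. By Theorem 5.5 and Lemma 6.1(a), it remains to show that

$$\Pr[\text{pass}]\cdot\bar g^{\,j}=O\big((\kappa\lambda/\varepsilon)^j\big)\qquad\text{for }j=1,2.$$

Put $\rho=q\bar g/\sigma$. If $\rho\le8\lambda$, then $\bar g\le20\kappa\lambda/\varepsilon$ and the claim holds. If $\rho>8\lambda$, passing requires that $g(U_s)\le q\bar g/2$ or that the Laplace variable be at most $-q\bar g/4$. By Lemma 6.1(c) and $\sigma\ge2$, this has probability at most $2e^{-\rho/4}$. Hence

$$\Pr[\text{pass}]\cdot\bar g^{\,j}\le2\rho^je^{-\rho/4}(\sigma/q)^j=O\big((\kappa/\varepsilon)^j\big).$$

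We have proved the following.

**Theorem 6.2.** *Let $\tau\le\infty$, $\kappa=\min\{\tau,1/q\}$ and $H=\ell\kappa(\ell+\ln\kappa)/\varepsilon$. Algorithm 3 is $\varepsilon$-DP under the neighbor bound $\tau$. On every admitted instance, its expected error is at most*

$$2\,\mathrm{bias}(I,C)+O\big(\sqrt{Cf(I)/q}+C/q+C/\varepsilon\big),$$

*and the expected number of users it explores is*

$$O\big(\ell k+\min\{\tau(I)^2H,\ \ell^3(C+\ell)H^2\}\big).$$

*The hidden constants are absolute.*

With $\tau=\infty$ and $q\ge\varepsilon$, we have $\kappa\le1/\varepsilon$. The additive cost then depends only on $\ell$, $C$ and $\varepsilon$. This is the range of rates in which the term $C/\varepsilon$ is at least $C/q$.

## 7 FUTURE WORK

We do not know whether the additive cost is optimal. In particular, it is open whether the $h^2$ in Lemma 5.2 can be made nearly linear. It is also open whether the dependence on $1/q$ in Theorem 6.2 can be avoided when $q<\varepsilon$ and no neighbor bound is known. Two other directions are to choose $C$ privately, as R2T does [8], and to treat vector sums, where a single Poisson count no longer describes the sample.
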